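# The Coupon Limit in Respondent-Driven Capture-Recapture: A Sharp Error Floor for Networked Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondent-driven sampling (RDS) with hashed contact lists offers a way to estimate the size of a hidden population from one anonymous survey. Existing guarantees assume either a random graph model or a random walk that may pass through one person any number of times. Real networks are clustered, and real surveys allow each subject only a few recruiting coupons.

This paper determines the best accuracy attainable with $c$ coupons per subject on bounded-degree networks whose nontrivial random walk eigenvalues have modulus at most $\lambda$. Suppose a population of size $n$ yields between $n^\alpha$ and $n^\beta$ interviews, where $1/2<\alpha<\beta<1$. We prove that the worst-case relative error of the best design and estimator does not tend to zero. Up to factors independent of $c$, it equals
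$$\left(\frac{\lambda}{1+\sqrt{1-\lambda^2}}\right)^{2c}.$$
The same floor holds for prevalence. The lower bound covers every adaptive design, even with exactly identified contacts. The upper bound is attained by a new capture-recapture estimator that tolerates arbitrary clustering, arbitrary seeds and hashed identities.

Thus no estimator is consistent on all well-mixing networks under a fixed coupon limit, and the number of coupons needed for a given accuracy is determined up to an additive constant.

---

Services for people who inject drugs, sex workers and other stigmatized groups are planned from two numbers: the size of the group, and the share of it that has a given condition. These groups have no sampling frame, so both numbers are often sought through RDS [Hec97]. Each subject receives a few coupons, usually three, with which to recruit peers. Nobody is interviewed twice.

Khan, Lee, Fellows and Dombrowski [KLFD17] showed how one such survey can serve as both capture and recapture. Subjects report hash codes for themselves and their contacts, and population size is inferred from how often the codes match. To handle clustering, their estimator $n_3$ counts only matches between different referral trees. They argued its consistency for configuration graphs, which have almost no clustering, and found that it performs well on one clustered real network.

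This leaves open the question that motivated $n_3$. Can any estimator recover population size from such a survey when the network is known only to mix well? The Markov chain approximation to RDS suggests so, since a random walk needs only about $\sqrt n$ steps. We show that the answer is no. The obstacle is the coupon limit, and it persists when the sample is far larger than $\sqrt n$. We also find how large the unavoidable error is, and give an anonymous survey design that attains it.

## 1 Background

Three lines of earlier work are close to ours.

- **Model-based size estimation.** Handcock, Gile and Mar [HGM14] model RDS as successive sampling, and Crawford, Wu and Heimer [CWH18] use a random graph model. Hashed contact lists are used in [KLFD17] and [Fel22]. We assume no generative model for the network.

- **Random walk methods.** Collisions and intersections of walks estimate the size of a general graph [KLS11], with optimal bounds due to Ben-Hamou, Oliveira and Peres [BOP17]. For prevalence, Rohe [Roh19] and Roch and Rohe [RR18] study tree-indexed walks. None of these models limits the number of steps taken from one vertex. Neither do we object to researcher-chosen recruits [MV12, VBHM26]: our lower bound covers them whenever recruits per subject are capped.

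- **Impossibility results.** Link [Lin03] showed that heterogeneous capture probabilities can make population size unidentifiable. Guntuboyina, Barbour and Heimer [GBH12] showed by simulation that degrees do not determine RDS inclusion probabilities, which undermines Horvitz-Thompson estimation. They asked whether other estimators or further network information could help. Our lower bound applies to all estimators and allows complete contact lists.

We borrow two classical uses of Chebyshev polynomials. One is the acceleration of linear iterations [GV61]. The other is moment matching, as in the lower bound of Wu and Yang [WY19] for support size. For RDS the two turn out to give the same rate.

Section 2 defines the model and states the theorem. Section 3 constructs the estimator and adapts it to hashed identities. Section 4 proves the lower bound and extends it to the uniformly seeded protocol of [KLFD17]. Section 5 contains discussion and limitations.

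## 2 Surveys with a Coupon Limit

We first specify the networks. No restriction is placed on triangles or other local structure.

**Definition 1.** Let $G=(V,E)$ be a connected simple graph with $n$ vertices and degrees $d(v)$. Write $d(V)$ and $\widetilde d(V)$ for the arithmetic and harmonic mean degrees. Let $P$ be the transition matrix of simple random walk, and let $\lambda(G)$ be the largest modulus of an eigenvalue other than the top one. A *trait* is a function $y:V\to[0,1]$, and its *prevalence* is $\bar y=n^{-1}\sum_v y(v)$.

Fix $0<\lambda<1$, $\kappa\ge3/\lambda^2$ and $1/2<\alpha<\beta<1$. The class $\mathcal G(r,\Delta)$ consists of all graphs with
$$\lambda(G)\le\lambda,\qquad d(V)/\widetilde d(V)\le\kappa,\qquad \max_v d(v)\le\Delta,\qquad n^\alpha\le r\le n^\beta .$$

**Definition 2.** A *seed list* is an ordering of $V$, unknown to the surveyor. A *$c$-coupon survey of size $r$* builds a set $S$ of at most $r$ subjects. At each step the surveyor, using the data so far and private randomness, takes one of two actions.

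1. Request a seed, which is the first person on the list who is not in $S$.
2. Give a coupon to a subject who has received fewer than $c$. That subject recruits a uniformly random neighbor outside $S$, if there is one.

Each new subject $v$ reports $y(v)$, the code $\psi(v)$, and the multiset of codes of the neighbors of $v$. Here $\psi:V\to\Omega$ is a uniformly random function, and we assume $|\Omega|/r\to\infty$.

*Ordinary RDS* is the special case in Algorithm 1 of [KLFD17]. It starts from a fixed number of seeds, repeatedly gives all $c$ coupons to a random subject who has had none, and requests a new seed when no such subject remains. That last event is a *stall*.

**Definition 3.** The *error floor* $\varepsilon(c)$ is the infimum of the $\varepsilon>0$ with the following property. For every $\Delta$ there are $c$-coupon surveys and estimators $\hat n$ such that
$$\Pr(|\hat n/n-1|>\varepsilon)\to0\qquad(r\to\infty),$$
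uniformly over $G\in\mathcal G(r,\Delta)$, traits and seed lists. The floor $\varepsilon'(c)$ is defined in the same way for $|\hat y-\bar y|$.

**Notation.** Put $\mathrm{vol}=\sum_v d(v)$ and $\pi=d/\mathrm{vol}$. Inner products and norms of functions on $V$ are those of $L^2(\pi)$. The Chebyshev polynomial $T_m$ is defined by $T_m(\cos x)=\cos mx$. Unless stated otherwise, limits are taken as $r\to\infty$ with all other parameters fixed, and are uniform as in Definition 3.

**Theorem 1.** *Let $j=\lfloor1/(1-\alpha)\rfloor$. There is an integer $b=b(\lambda,\alpha)$ such that*
$$\frac1{T_{2(c+j)}(1/\lambda)}\;\le\;\varepsilon(c)\;\le\;\frac{4\sqrt\kappa}{T_{2(c-2b)}(1/\lambda)}.$$
*The lower bound holds for all $c\ge1$, and the upper bound for $c>2b$. The same bounds hold for $2\varepsilon'(c)$.*

The upper bound follows from Proposition 1 and Lemma 2, and the lower bound from Proposition 2. Since $T_m(x)=\cosh(m\operatorname{arcosh}x)$ for $x\ge1$, we obtain the following.

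**Corollary 1.** *Both floors are of order $\big(\lambda/(1+\sqrt{1-\lambda^2})\big)^{2c}$. As $\varepsilon\to0$, the least $c$ for which either floor is at most $\varepsilon$ is*
$$\frac{\log(1/\varepsilon)}{2\operatorname{arcosh}(1/\lambda)}+O(1).$$
*The implied constants depend only on $\lambda,\kappa,\alpha$.*

## 3 A New Population Size Estimator

A random walk must run for order $\log n$ steps to forget its start. In that time it may leave one person more often than the coupons allow, and discarding such walks biases the rest. We show that a constant number of coupons keeps this bias bounded in $L^2$. The remaining coupons are then used to cancel most of it.

### 3.1 Random Walks with Rationed Visits

Put $L=\lceil4\log r/\log(1/\lambda)\rceil$ and $\eta=(2-1/\alpha)/4\in(0,1/4)$. Since $r\le n\le r^2$, we have $\pi(v)\le\Delta/r$ and $\lambda^L\mathrm{vol}\to0$.

For a simple random walk $X$, let $E_t$ be the event that no vertex occurs more than $b$ times among $X_0,\dots,X_t$. Let $s_t=\Pr(E_t)$, and let $f_t$ be the density with respect to $\pi$ of $X_t$ given $E_t$. The point of the next lemma is that $b$ depends on neither $\Delta$ nor $c$.

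**Lemma 1.** *There is $b=b(\lambda,\alpha)$ such that, for large $r$, every $G\in\mathcal G(r,\Delta)$ and every law of $X_0$,*
$$s_L\ge r^{-\eta}\qquad\text{and}\qquad\|f_L-1\|\le1 .$$
*Moreover, $\|f_L\mathbf 1_U\|\to0$ uniformly whenever $\pi(U)\to0$.*

*Proof.* Choose $\delta=\delta(\lambda,\alpha)>0$ so small that $e^{\delta L}\le r^\eta$ for large $r$, that $e^{2\delta}-1\le(1-\lambda)/2$, and that
$$\varphi_0:=\lambda+\sum_{t\ge1}(e^{2\delta t}-1)\lambda^t<1 .$$
The second condition gives $e^{2\delta}\lambda<1$. Put $\varphi=(1+\varphi_0)/2$, and choose $b\ge1$ with $\varphi^b\sum_{i\ge1}e^{-\delta i}\le1-e^{-\delta}$.

*Returns.* Start the walk at $v$, and let $\tau_i$ be the time of its $i$th return. The spectral theorem gives $P^t(v,v)\le\lambda^t+\Delta/r$. So $g_t=\sum_{i=0}^tP^i(v,v)$ satisfies $g_L\le(1-\lambda)^{-1}+o(1)$ and $g_{2L}=g_L+o(1)$. Also $g_{2L}\ge1+\Pr_v(\tau_1\le L)\,g_L$. Hence $\Pr_v(\tau_1\le L)\le\lambda+o(1)$, and for large $r$,
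$$\mathbb E_v[e^{2\delta\tau_1};\tau_1\le L]\le\lambda+o(1)+\sum_{t\le L}(e^{2\delta t}-1)(\lambda^t+\Delta/r)\le\varphi .$$
By the strong Markov property, $\Pr_v(\tau_b=i)\le\varphi^be^{-2\delta i}$ for $i\le L$.

*Survival.* We show that $s_t\ge e^{-\delta}s_{t-1}$ for $t\le L$, by an induction like that of the Lovász local lemma (compare [Ros20]). Suppose $E_{t-1}$ holds and $E_t$ fails, and let $t-i$ be the time of the first visit to $X_t$. Then $E_{t-i}$ holds, and the $b$th return to $X_{t-i}$ comes exactly $i$ steps later. The Markov property and the induction hypothesis give
$$s_{t-1}-s_t\le\sum_{i=1}^ts_{t-i}\,\varphi^be^{-2\delta i}\le s_{t-1}\,\varphi^b\sum_{i\ge1}e^{-\delta i}\le(1-e^{-\delta})s_{t-1}.$$
This completes the induction. As $s_0=1$, we get $s_L\ge r^{-\eta}$.

*Density.* Since $E_t\subseteq E_{t-1}$, reversibility now gives $f_t\le e^\delta Pf_{t-1}$ pointwise. Thus $a_t=\|f_t-1\|^2=\|f_t\|^2-1$ satisfies
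$$a_t\le e^{2\delta}(1+\lambda^2a_{t-1})-1\le\tfrac{1-\lambda}2+\lambda a_{t-1}.$$
It follows that $a_t\le\frac12+\lambda^t\mathrm{vol}$. So $a_{L-h}\le1$ for each fixed $h\ge0$ and large $r$.

Finally, $f_L\le e^{\delta h}P^hf_{L-h}$ gives $\|f_L\mathbf 1_U\|\le e^{\delta h}(\sqrt{\pi(U)}+\lambda^h)$. Let $r\to\infty$ and then $h\to\infty$. ∎

### 3.2 Estimating Population Size under Arbitrary Clustering

In this subsection the surveyor is assumed to know which subjects are adjacent. Section 3.3 removes that assumption.

A random walk step from a subject $u$ with $a$ neighbors in $S$ can be carried out as follows. With probability $a/d(u)$, move to a uniformly chosen one of those $a$ neighbors, which needs no interview. Otherwise give $u$ a coupon and move to the recruit. Whatever has happened before, the step is uniform over all neighbors of $u$.

**Definition 4.** Let $c>2b$, $m=2(c-2b)$ and $w=\lfloor r/\log^3r\rfloor$. The survey has two stages.

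1. Run ordinary RDS with $c-2b$ coupons until a set $S_0$ of $\lfloor r/2\rfloor$ subjects has been interviewed.
2. Run, one after another, $w$ *short* walks of length $L$ and $w$ *long* walks of length $L+m$. Each starts at an independent uniform member of $S_0$. Abandon a walk as soon as it violates $E_L$ or needs a coupon from a subject who has had $c$.

For large $r$ this takes at most $r/2+2w(L+m)\le r$ interviews.

**Definition 5.** Let $A$ and $B$ be the collections of completed long and short walks. Put
$$e_m=\frac1{T_m(1/\lambda)},\qquad p(x)=e_mT_m(x/\lambda)=\sum_{t=0}^mp_tx^t .$$
Define the weighted reports and weighted matches by
$$R(g)=\sum_{X\in A}\sum_{t=0}^mp_t\,\frac{g(X_{L+t})}{d(X_{L+t})},\qquad M=\sum_{X'\in B}R\big(\mathbf 1_{\{X'_L\}}\big).$$
The estimators are
$$n_4=\frac{|B|\cdot R(1)}{M},\qquad\hat y=\frac{R(y)}{R(1)},$$
with value $0$ if a denominator vanishes.

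Like $n_3$, the estimator $n_4$ has the Lincoln-Petersen form and counts only matches between different chains. Its weights, however, take both signs.

**Proposition 1.** *Suppose $\sqrt\kappa\,e_m<1/2$. With probability tending to one,*
$$|n_4/n-1|\le4\sqrt\kappa\,e_m\qquad\text{and}\qquad|\hat y-\bar y|\le2\sqrt\kappa\,e_m .$$

*Proof.* Condition on the first stage. For the analysis, continue each abandoned walk to its full length. This yields $2w$ independent simple random walks. Let $B^\circ,R^\circ,M^\circ$ be computed from all those that satisfy $E_L$, ignoring coupons. Write $s=s_L$, $f=f_L$ and $f^*=p(P)f$.

*Means.* By reversibility,
$$\mathbb E|B^\circ|=ws,\qquad\mathbb ER^\circ(g)=ws\langle f^*,g/d\rangle,\qquad\mathbb EM^\circ=\frac{w^2s^2}{\mathrm{vol}}\langle f^*,f\rangle .$$
We have $p(1)=1$ and $|p|\le e_m$ on $[-\lambda,\lambda]$, so Lemma 1 gives $\|f^*-1\|\le e_m$. Also $\|1/d\|^2=(n/\mathrm{vol})^2\,d(V)/\widetilde d(V)$. For $|g|\le1$, Cauchy-Schwarz therefore gives
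$$|\langle f^*,f\rangle-1|\le e_m,\qquad\Big|\mathrm{vol}\,\langle f^*,g/d\rangle-\sum_vg(v)\Big|\le\sqrt\kappa\,e_m\,n. \tag{1}$$
Apply (1) with $g=1$ and $g=y-\bar y$. If each statistic is replaced by its mean, the two errors are at most
$$\frac{(1+\sqrt\kappa)e_m}{1-e_m}\qquad\text{and}\qquad\frac{\sqrt\kappa\,e_m}{1-\sqrt\kappa\,e_m}.$$
These are strictly below the claimed bounds. Since $n/\mathrm{vol}\ge1/\Delta$, it remains to show that $|B|$, $R(1)$ and $R(y)$ are within $o_p(ws)$ of these means, and that $M$ is within $o_p(w^2s^2/\mathrm{vol})$.

*Variances.* The statistics $|B^\circ|$ and $R^\circ(g)$ are sums of $w$ independent bounded terms that vanish off $E_L$. Their variances are $O(ws)$, and $ws\to\infty$.

Let $Z$ be the contribution to $M^\circ$ of one long walk $X$ and one short walk $X'$. It is bounded, and
$$\mathbb E|Z|\le\frac{s^2}{\mathrm{vol}}\sum_t|p_t|\,\langle P^tf,f\rangle=O(s^2/\mathrm{vol}). \tag{2}$$
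Furthermore,
$$|\mathbb E[Z\mid X']|\le\frac s{\mathrm{vol}}|f^*(X'_L)|,\qquad|\mathbb E[Z\mid X]|\le\frac s{\mathrm{vol}}\sum_t|p_t|f(X_{L+t}).$$
At times $L$ and later an unconditioned walk has density at most $1+\lambda^L\mathrm{vol}\le2$. So both conditional means have second moment $O(s^2/\mathrm{vol}^2)$. Pairs with no walk in common are independent, and hence
$$\frac{\operatorname{Var}M^\circ}{(w^2s^2/\mathrm{vol})^2}=O\Big(\frac{\mathrm{vol}}{w^2s^2}+\frac1{ws^2}\Big).$$
This tends to zero because $s\ge r^{-\eta}$ and $\mathrm{vol}\le\Delta r^{2-4\eta}$.

*Coupons.* Let $U$ be the set of vertices within distance $m$ of $S_0$. Then $\pi(U)=O(r/n)\to0$. Suppose that $X$ and $X'$ satisfy $E_L$, that no third walk meets either of them, and that $X_L\notin U$. We claim that both are completed.

Consider a vertex on either walk. The first $L$ steps of the two walks use at most $2b$ of its coupons. The first stage uses at most $c-2b$. The last $m$ steps of $X$ use at most $m/2=c-2b$, because $G$ has no loops. These last two demands never fall on the same vertex, since $X_L\notin U$. The total is at most $c$, which proves the claim.

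For every $v$ and $t$ we have $\sum_xP^t(x,v)=\sum_xP^t(v,x)\,d(v)/d(x)\le\Delta$. A given walk therefore visits $v$ with probability at most $(L+m+1)\Delta/|S_0|$. Given $X$ and $X'$, some third walk meets them with probability $O(wL^2/r)=o(1)$. By Lemma 1 we also have
$$\mathbb E[|Z|;X_L\in U]\le\frac{s^2}{\mathrm{vol}}\sum_t|p_t|\,\langle P^t(f\mathbf 1_U),f\rangle=o(s^2/\mathrm{vol}).$$
The sum $M$ is obtained from $M^\circ$ by omitting the pairs that were not completed. With (2), these bounds give $\mathbb E|M-M^\circ|=o(w^2s^2/\mathrm{vol})$.

The same argument for a single walk shows that the expected number of walks that satisfy $E_L$ but are abandoned is $o(ws)$. This handles $|B|$, $R(1)$ and $R(y)$. ∎

### 3.3 Estimating Population Size from Hash Codes Alone

Declare two subjects adjacent when each one's code appears on the other's list.

**Lemma 2.** *With this rule, the survey and estimates of Section 3.2 are unchanged except with probability at most $r^2\Delta^2/|\Omega|^2$.*

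*Proof.* Run the survey with true adjacency, so that its sample is independent of $\psi$. The rule finds every true edge. It joins nonadjacent subjects $u,v$ only if $\psi(u)=\psi(u')$ and $\psi(v)=\psi(v')$ for some neighbors $u'$ of $v$ and $v'$ of $u$. Since $u',v'\notin\{u,v\}$, each choice of $u',v'$ has probability $|\Omega|^{-2}$. Take a union bound. If no false edge occurs, the two surveys coincide step by step. ∎

This proves the upper bound in Theorem 1, which is trivial when $\sqrt\kappa\,e_m\ge1/2$. If $|\Omega|=\lceil r\log r\rceil$, the average number of people sharing a code grows at least as fast as $n^{1-\beta}/\log n$.

## 4 Evaluating All Estimators on Synthetic Networks

The lower bound uses networks of *hubs*, each tied to some other hubs and to some *leaves* who know nobody else. Referrals reach a hub at a rate proportional to its number of hub neighbors, and its degree hides that number. A survey can examine only about $c$ ties of each hub, so it learns only about $c$ moments of the hidden number. We match those moments between populations of different sizes.

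### 4.1 A Family of Synthetic Networks

Put $J=c+j$. Take $\lambda_0<\lambda$ close enough to $\lambda$ that $1+2/\lambda_0^2<3/\lambda^2$, and put $\theta=1-\lambda_0^2$. For a large integer $q$ and $0\le i\le J$, define
$$z_i=\frac{1+\theta}2-\frac{1-\theta}2\cos\frac{i\pi}J,\qquad k_i=\lceil qz_i\rceil\in[\theta q,q],\qquad\sigma_i=\prod_{l\ne i}\frac{k_l}{k_l-k_i}.$$
By Lagrange interpolation,
$$\sum_i\sigma_ig(k_i)=g(0)\quad\text{for every polynomial $g$ of degree at most $J$.} \tag{3}$$
Let $\nu_\pm(k_i)=\max(\pm\sigma_i,0)$ and $\Lambda=\sum_i|\sigma_i|$.

**Lemma 3.** *As $q\to\infty$, we have $\Lambda\to T_{2J}(1/\lambda_0)$, and for either sign*
$$\frac{\sum_kk\,\nu_\pm(k)}{q\sum_k\nu_\pm(k)}\le\frac{\sum_kk^2\nu_\pm(k)}{q\sum_kk\,\nu_\pm(k)}\to\frac{1+\theta}2 .$$

*Proof.* The $\sigma_i$ converge to the corresponding weights $\sigma_i^*$ for the nodes $z_i$, and these have signs $(-1)^i$. The polynomial $g(z)=T_J\big((1+\theta-2z)/(1-\theta)\big)$ has $g(z_i)=(-1)^i$. Hence
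$$\sum_i|\sigma^*_i|=g(0)=T_J(2/\lambda_0^2-1)=T_{2J}(1/\lambda_0).$$

The displayed inequality is Cauchy-Schwarz. By (3), $\nu_+$ and $\nu_-$ have equal first and second moments. So the right-hand ratio tends to $\sum|\sigma_i^*|z_i^2/\sum|\sigma_i^*|z_i$ for both signs. The weights $|\sigma_i^*|z_i$ are proportional to $\prod_{l\ne i}|z_l-z_i|^{-1}$, which is invariant under $i\mapsto J-i$. The limit is therefore the midpoint $(1+\theta)/2$. ∎

**Definition 6.** Fix $K\ge1$ and $\alpha'\in(\alpha,\beta)$ with $(j+1)(1-\alpha')>1$, which the choice of $j$ allows. Put $N=r^{1/\alpha'}$. Given signs $(\chi_0,\chi_1)\in\{+,-\}^2$, construct a network as follows.

- For each $y\in\{0,1\}$ and each $k$, create an independent Poisson number of hubs with trait $y$ and *type* $k$, with mean $N\nu_{\chi_y}(k)$.
- Each hub has $q$ *ports*, each with two *slots*. A uniformly random set of $k$ ports is *live*. Each slot of a dead port holds a new leaf with the hub's trait.
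- Place each live port at an independent uniform point of a circle of length one. Each arc between consecutive points becomes an edge, joining the second slot of the first port to the first slot of the next.

Call this multigraph $G^*$. Deleting loops and merging parallel edges gives $G$, whose degrees are at most $2q$.

For the seed list, put $K$ independent uniform *marks* on the circle. List the owner of the first point after each mark. Continue with the owners of all points in order from the last mark, and then the leaves. Delete repetitions.

The next lemma places these networks in the required class.

**Lemma 4.** *If $q$ is large enough, then $G\in\mathcal G(r,2q)$ with probability tending to one.*

*Proof.* With high probability $n$ is of order $N$, so $n^\alpha\le r\le n^\beta$. By Lemma 3, the average number of leaves per hub is at least $q\lambda_0^2(1-o(1))$, where the $o(1)$ vanishes as $N$ and then $q$ grow. Hence $d(V)\le1+2/\lambda_0^2+o(1)<\kappa$, while $\widetilde d(V)\ge1$. It remains to bound $\lambda(G)$.

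Condition on the number $h$ of hubs and their vector of types $\mathbf k$. The number $W$ of points lies in $[\theta qh,qh]$. Let $H$ count the arcs between distinct hubs, and put $Q=H-2\mathbf k\mathbf k^{\mathsf T}/W$. Fix a small $\zeta>0$ and put $\xi=\zeta^2/4$. We claim that for large $q$, with high probability, all disjoint hub sets $U_1,U_2$ satisfy
$$|\mathbf 1_{U_1}^{\mathsf T}Q\mathbf 1_{U_2}|\le\xi qu,\qquad u=|U_1|+|U_2|. \tag{4}$$

Let $\gamma>0$ be small in terms of $\theta$ and $\xi$, and first suppose $u<\gamma h$. The rank-one term contributes at most $\gamma qu/\theta\le\xi qu$. If the contribution of $H$ exceeds $\xi qu$, then at least $\xi qu$ of the points of $U_1\cup U_2$ have their successor in that set. There are at most $qu\le W/2$ such points. Revealing successors one at a time bounds the probability by
$$2^{qu}\Big(\frac{2u}{\theta h}\Big)^{\xi qu}\le\Big(\frac uh\Big)^{\xi qu/2}.$$
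There are at most $(eh/u)^u$ choices of $U_1\cup U_2$. The sum over $1\le u<\gamma h$ is $o(1)$ once $\xi q\ge4$.

Now suppose $u\ge\gamma h$. Two given points are adjacent with probability $2/(W-1)$, so $\mathbf 1_{U_1}^{\mathsf T}Q\mathbf 1_{U_2}$ has mean $O(1)$. Moving one point changes it by at most $3$. By McDiarmid's inequality, (4) fails with probability at most $2\exp(-\xi^2\gamma^2qh/18)$. For large $q$ this can be summed over all $3^h$ pairs. This proves (4).

If $|U_1|\le|U_2|$, the left side of (4) is also at most $2q|U_1|$. Use this bound when $|U_1|\le\xi|U_2|$, and use (4) otherwise. In both cases the left side is at most $\zeta q\sqrt{|U_1||U_2|}$.

We now apply Lemma 3.3 of Bilu and Linial [BL06]. It concerns a symmetric matrix whose rows have $\ell^1$ norm at most $D$, whose diagonal entries are $O(a(1+\log(D/a)))$, and whose bilinear form on indicators of disjoint sets is at most $a\sqrt{|U_1||U_2|}$ in modulus. It states that the operator norm is $O(a(1+\log(D/a)))$, with an absolute constant. Taking $D=4q$ and $a=\zeta q$ gives $\|Q\|=O(q\zeta\log(1/\zeta))$.

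With high probability no hub loses more than two edge ends in passing from $G^*$ to $G$. To see this, reveal the neighbors of its points one at a time. Each belongs to the hub itself or to a hub already seen with probability $O(1/N)$. One such coincidence costs at most two ends, and two coincidences have probability $O(N^{-2})$.

Normalize the adjacency matrix of $G$ symmetrically, using degree $2q$ for hubs and $1$ for leaves. The hub-leaf part consists of disjoint stars, with norms $\sqrt{1-k/q}\le\lambda_0$. The hub-hub part is $\mathbf k\mathbf k^{\mathsf T}/(qW)$ plus a matrix of norm $O(\zeta\log(1/\zeta)+1/q)$. Using the true degrees multiplies rows and columns by factors $1+O(1/q)$.

For small $\zeta$ and large $q$, then, $P$ is similar to a positive semidefinite matrix of rank one plus a symmetric matrix of norm at most $\lambda$. Weyl's inequalities give $\lambda(G)\le\lambda$. In particular $G$ is connected. ∎

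### 4.2 What a Survey Can Learn

A sample larger than $\sqrt n$ meets itself many times, so it cannot be coupled with the exploration of a tree. We instead measure the effect of adding one hub.

**Lemma 5.** *For any $c$-coupon survey of size $r$, the laws of the data under the four choices of signs are within $o(1)$ of each other in total variation. This remains true if the surveyor can tell exactly when two reports refer to the same person.*

*Proof.* *Step 1: a stronger survey.* Work on $G^*$. Let each interview reveal the subject's name and trait, and the name of the vertex at the other end of each slot. A leaf has one slot. Names are $1,2,\dots$ in order of first appearance. Let the surveyor choose the slot through which each coupon passes.

This surveyor can imitate any $c$-coupon survey on $G$ by drawing the hash codes and the recruits privately. Fix the private randomness, and let $\phi\in[0,1]$ be any function of the record. All bounds below are uniform in these choices.

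*Step 2: interpolation.* For one trait value, replace $\nu_-$ by $(1-t)\nu_-+t\nu_+$, where $0\le t\le1$. Call the resulting network, with its marks, the *base*. Let $F(k)$ be the mean of $\phi$ when one extra hub $v$ with that trait and type $k$ is added. A hub of type $0$ is an isolated star, which we leave off the seed list, so $F(0)=\mathbb E_t\phi$. Differentiating the Poisson probabilities gives
$$\frac d{dt}\mathbb E_t\phi=N\sum_i\sigma_i\big(F(k_i)-F(0)\big).$$
By (3), the sum vanishes for polynomials of degree at most $J$. It therefore suffices to show that $F$ is within $o(1/N)$ of such a polynomial on $\{0,\dots,q\}$, uniformly in $t$.

*Step 3: the zone.* Put $\ell=(\log N)^2/N$. Call the base *good* if it has more than $r$ hubs, no arc longer than $\ell$, and at most $r$ loops.

This fails with probability $o(1/N)$. Indeed, taking one point from each hub gives a Poisson process with intensity of order $N$, which handles the first two conditions. If no arc exceeds $\ell$, loops occur only at hubs with two points within distance $\ell$. The number of such hubs is Poisson with mean $O(\log^2N)$.

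Fix a good base. The *zone* of a set $S$ of subjects is the union of the base arcs that

- contain a mark, or
- are loops, or
- have an end at a base hub that is in $S$ or is adjacent in the base to a hub in $S$.

Throughout the survey its length is at most some $\tau=O(r\ell)$. By the choice of $\alpha'$,
$$\tau^{j+1}=o(1/N),\qquad\tau\ell=o(1/N). \tag{5}$$

*Step 4: a decision tree.* Give all $q$ ports of $v$ independent uniform positions $Y_1,\dots,Y_q$, and let $x\in\{0,1\}^q$ indicate the live ones. Call ports *separated* if no two of their base arcs have an end hub in common.

Consider a simulator that runs the survey, treating ports of $v$ as dead until it has read them. It reads $x_i$ and $Y_i$ in only two situations:

1. the surveyor sends a coupon from $v$ through port $i$;
2. port $i$ is unread and is *touched*, meaning that $Y_i$ lies in the zone.

Unread ports are tested against the zone one at a time. This is done at the start, and again whenever a subject has been selected but not yet interviewed. The simulator stops with output $0$ if the ports it has read are not separated, or at the $(j+1)$st touch, before reading that port. Otherwise it outputs $\phi$ of its record. It reads at most $c+j=J$ bits of $x$.

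An unread port that is separated from the others cannot have affected the record. Its arc lies outside the zone. So the ends of that arc are two distinct hubs, which are neither subjects nor base neighbors of subjects, and which are attached to no other port of $v$. Making the port live therefore changes no completed interview except possibly that of $v$. There it replaces two leaves by these two hubs. In both cases the slots show two vertices that occur nowhere else in the record, so the names are the same.

The selection of subjects is also unaffected. Base hubs recruit their own leaves or along arcs in the zone, and $v$ recruits through ports that have been read. A leaf's only neighbor is its recruiter. Seed requests advance only along arcs that contain a mark or begin at a base hub in $S$.

If there is no touch at all, then $v$ is never named, and the record is that of the base whether or not the ports are separated. So the simulator outputs the true value of $\phi$ unless

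- (a) there are $j+1$ touches, or
- (b) there is a touch and the $q$ ports are not separated.

Given the simulator's history, the unread positions are independent, and each is uniform outside the set against which it has been tested. The conditional probability of another touch is thus at most $q\tau/(1-\tau)$. So (a) has probability $O(\tau^{j+1})$.

In case (b), some $Y_i$ lies in the final zone of the survey run on the base alone. That set has length at most $\tau$ and is independent of the positions. In addition some pair of ports is not separated, and one member of that pair differs from $i$. Given all other positions, that member has probability $O(\ell)$ of not being separated from its partner. So (b) has probability $O(\tau\ell)$. By (5), both cases have probability $o(1/N)$.

*Step 5: symmetrization.* For a fixed base and fixed positions, the output is computed by a decision tree of depth at most $J$ in $x$. It is therefore a multilinear polynomial of degree at most $J$. Set the output to $0$ on bases that are not good.

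As in [MP69], average over $x$ with exactly $k$ ones. A monomial of degree $l$ has mean $\binom kl/\binom ql$, which is a polynomial of degree $l$ in $k$. The mean output is thus a polynomial in $k$ of degree at most $J$, and it is within $o(1/N)$ of $F(k)$. ∎

### 4.3 Lower Bounds for Size and Prevalence

We can now prove the remaining half of Theorem 1.

**Proposition 2.** *Let $\varepsilon<1/T_{2(c+j)}(1/\lambda)$. There is $\Delta$ such that every $c$-coupon survey and estimator satisfy*
$$\sup\Pr(|\hat n/n-1|>\varepsilon)\ge\tfrac12-o(1),\qquad\sup\Pr(|\hat y-\bar y|>\varepsilon/2)\ge\tfrac12-o(1).$$
*The suprema are over $G\in\mathcal G(r,\Delta)$, binary traits and seed lists.*

*Proof.* By Lemma 3 we can choose $\lambda_0$ and then $q$ so that $\varepsilon<1/\Lambda$ and Lemma 4 applies. Put $\Delta=2q$.

A hub of type $k$ and its leaves number $1+2q-2k$ people. Let $a_\pm=\sum_k\nu_\pm(k)(1+2q-2k)$. By (3), $a_+-a_-=1+2q$, while $a_++a_-\le(1+2q)\Lambda$. Hence
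$$\frac{a_+-a_-}{a_++a_-}\ge\frac1\Lambda>\varepsilon. \tag{6}$$

Under the signs $(+,+)$ and $(-,-)$, the ratio $n/N$ tends in probability to $2a_+$ and $2a_-$. By (6), $(1-\varepsilon)a_+>(1+\varepsilon)a_-$, so the acceptable estimates lie in disjoint intervals. By Lemma 5, the two failure probabilities sum to at least $1-o(1)$.

Under $(-,+)$ and $(+,-)$, the prevalence tends to $a_+/(a_++a_-)$ and $a_-/(a_++a_-)$. These differ by more than $\varepsilon$, and the same argument applies. In both cases Lemma 4 lets us pass from the random network to a member of $\mathcal G(r,\Delta)$. ∎

The protocol of [KLFD17] has the advantage of uniformly random seeds. That does not remove the floor.

**Corollary 2.** *Let $c\ge2$, $K\ge1$ and $\varepsilon<1/T_{2(c+j)}(1/\lambda)$. Run ordinary RDS from $K$ uniform seeds, with uniform reseeding at stalls. For some $\Delta$, both suprema in Proposition 2 stay bounded away from zero for every estimator. In particular $n_2$, $n_3$ and their hashed versions in [KLFD17] are inconsistent on $\mathcal G(r,\Delta)$.*

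*Proof.* First use the seed list of Definition 6. We show that with probability bounded below there is no stall.

Let every person rank their neighbors uniformly at random and recruit the first $c$ who are available. At a stall, the sample contains the $c$ top-ranked neighbors of every subject. It therefore suffices that $r$ hubs can be reached from the first seed along top-ranked links.

Explore these links while revealing the circular order. While fewer than $r=o(N)$ hubs have been explored, each revealed point belongs to a new hub with conditional probability $1-o(1)$. The law of that hub's type is within $o(1)$ of the size-biased law. By Lemma 3, the mean number of new hubs reached from each hub approaches $c(1+\theta)/2>1$ as $q$ grows. For large $q$ the exploration therefore dominates a fixed supercritical branching process until $r$ hubs are reached. So the probability of no stall is at least some $p_0>0$.

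Whether a stall occurs is visible in the data. Restrict the argument of Proposition 2 to the event of no stall. For one of the two sign choices, with probability at least $p_0/2-o(1)$, the network is in the class, the $K$ marked seeds are distinct, there is no stall, and the estimator fails.

Given the network and its circular order, the marks select any specified $K$-tuple of hubs with probability at most $K!\,(q/W)^K=O(n^{-K})$. Uniform seeding selects each distinct tuple with probability at least $n^{-K}$. Without a stall no other seeds are used. The failure probability under uniform seeding is therefore also bounded below. ∎

## 5 Discussion

The coupon limit is usually chosen to lengthen referral chains and control cost. Theorem 1 shows that it also determines what a survey can identify. With three coupons, $\lambda=0.99$ and about $n^{0.6}$ interviews, no method can guarantee a relative error below $1/T_{10}(1/0.99)>0.45$, however large the population. This is so with perfect recall, full participation, random recruitment and a vanishing sampling fraction. An unrestricted random walk estimates the size of the same networks from far fewer steps.

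The two bounds meet because a walk of $2c$ steps leaves each person at most $c$ times. So $c$ coupons suffice to apply a polynomial of degree about $2c$ to the transition matrix of any network. On the networks of Section 4, no use of the coupons does better by more than a constant factor.

Anonymity does not change the order of the floor. The upper bound uses codes shared by polynomially many people, while the lower bound allows exact matching. The total number of coupons is not the constraint either, since every survey redeems fewer coupons than it has subjects. What lowers the floor is the freedom to return to a few subjects for further recruits.

### 5.1 Limitations

The results are asymptotic. The constant $b$ is not optimized, and the signed weights inflate the variance by a factor that can grow exponentially in $c$. We have run no simulations and make no claim about $n_4$ at samples of a few hundred. The constant factor in Theorem 1, including its dependence on $\alpha$ and $\kappa$, is not determined.

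The estimator needs a follow-up stage in which coupons are issued one at a time. It also needs a known bound $\lambda$ and complete, reciprocal contact lists. It uses as many seeds as ordinary RDS with $c-2b$ coupons would, and we do not bound that number. We do not claim that ordinary RDS alone attains the floor.

Finally, the lower bound is a worst case. Its networks have many members of degree one, and their degree bound depends on $c$. It does not contradict good performance under a correct network model or on particular real networks. It also leaves open what can be gained when subjects reliably report the degrees of their contacts.
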